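# The Smallest Search Space of Rank-Based Local Search for K-means

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search for the $k$-means problem spends most of its time testing swap pairs. The FLS algorithm proposes these pairs from nearest neighbors and uniform samples. If every optimal cluster has at least $\beta n/k$ points, $O(k^2/\beta)$ such pairs suffice to improve, with constant probability, any solution of ratio above 100. In this paper, we determine how far this search space can be reduced by rules that see all nearest-neighbor rankings but no distance values. For $k\ge3$, $\beta\le k/(k+1)$ and any constant ratio of at least 28, the answer is $\Theta(k^2\log\frac1\beta)$. The lower bound concerns a worst-case current solution. It holds on the real line, even if one move may replace any number of centers. The upper bound uses single swaps and holds in every dimension. We also find the tight dependence on the ratio. Finally, when all optimal clusters have equal size, we show that rankings alone give a constant approximation in expectation.

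## 1 Introduction

The $k$-means problem asks for $k$ centers that minimize the total squared distance from $n$ given points to their nearest centers. In practice it is usually solved by Lloyd's algorithm [Lloyd, 1982] with $k$-means++ seeding [Arthur and Vassilvitskii, 2007], which has expected ratio $O(\log k)$.

Local search achieves a constant ratio [Kanungo *et al.*, 2004], but a full single-swap round tests about $nk$ pairs. There are two well-known ways to test fewer. The LS++ algorithm [Lattanzi and Sohler, 2019] samples a point in proportion to its current cost and tests $k$ pairs. Beretta et al. [Beretta *et al.*, 2023] showed that it reaches any ratio above $(2+\sqrt{10})^2\approx26.65$.

The FLS algorithm [Huang *et al.*, 2022] forms its pairs without using any distance value. It pairs each center with its 10 nearest neighbors and with a uniform sample. If every optimal cluster has at least $\beta n/k$ points, then $O(k^2/\beta)$ such pairs are likely to contain an improvement whenever the ratio exceeds 100.

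FLS uses only a small part of the nearest-neighbor information, and its analysis uses none of it. One could hope to do much better with longer neighbor lists, with sampling guided by those lists, or with moves that change many centers. In this paper, we study all such *rank-based* rules together. Our contributions are as follows.

- For $k\ge3$ and $\beta\le k/(k+1)$, every rank-based rule that guarantees a constant ratio needs $\Omega(k^2\log\frac1\beta)$ proposals at some current solution. This holds on the line and for moves of any size. Hence the quadratic search space of FLS is optimal in this class for every fixed $\beta<1$.
- We give a rank-based single-swap rule with ratio 28 and search space $O(k+k^2\log\frac1\beta)$. The dependence on $1/\beta$ drops from linear to logarithmic, and the search space is $O(k)$ when $\beta=1$. With no assumption on cluster sizes it is $O(k^2\log\frac nk)$ for $n>k$.
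- We determine the search space up to absolute constants for every target ratio $\alpha\ge28$, under the mild conditions of Theorem 1.
- For $\beta=1$, we choose $k$ centers of expected cost $O(OPT)$ from the rankings alone, without testing any swap.

### 1.1 Other Related Works

Clustering from rankings is studied under the name of metric distortion. Without further information, no bounded ratio is possible for $k\ge3$ [Caragiannis *et al.*, 2022; Pulyassary and Swamy, 2025]. Burkhardt et al. [Burkhardt *et al.*, 2024] and Pulyassary and Swamy obtained constant ratios with additional centers or with distance queries. These works count centers and queries, while we count proposed moves.

We borrow two ideas from them. The hidden short pair in our lower bound comes from the four-point example of Pulyassary and Swamy. Sampling by rank from the far end of a cluster is due to Burkhardt et al., who also showed that a logarithmic number of centers is needed in their setting. Combining their sampling with LS++ suggests a search space of $O(k^2\log n)$. To our knowledge, no lower bound on the search space and no sharp dependence on $\beta$ was known.

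When distance values are available, local search can be made much faster [Jiang *et al.*, 2025], and other methods give much better ratios [Anand *et al.*, 2026]. Our lower bound does not apply to those algorithms or to LS++.

## 2 Preliminaries

Let $P$ be a set of $n$ labelled points in Euclidean space, where several points may share a location, and let $k\ge2$. We write $d(p,q)$ for the squared distance, $d(p,C)=\min_{c\in C}d(p,c)$, and $\Delta(S,C)=\sum_{p\in S}d(p,C)$. We use $OPT$ for the optimal cost with centers anywhere in the space, and $x^+=\max\{x,0\}$.

We use the assumption of FLS, which goes back to [Meyerson *et al.*, 2004]. Throughout, $m$ is an integer with $1\le m\le n/k$, and
$$\beta=\frac{km}{n},\qquad s=\frac nm-k=k\Big(\frac1\beta-1\Big).$$

**Assumption 1.** The instance is *$\beta$-average*: it has an optimal clustering in which every cluster contains at least $m=\beta n/k$ points.

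For $m=1$ the assumption always holds.

The *ranking* of $p$ lists all points of $P$ in nondecreasing distance from $p$, with ties broken by label.

**Definition 1.** *A rank-based rule receives $m$, the rankings of all points, and the labels of a current center set $C\subseteq P$ of size $k$. It outputs a random list of proposals, each a subset of $P$ of size at most $k$. Its search space is the worst-case expected length of the list. It is a single-swap rule if every proposal has the form $C\setminus\{c\}\cup\{q\}$, which we call the pair $(c,q)$.*

**Definition 2.** *Fix $\theta\in(0,1)$. A proposal $C'$ is good if $\Delta(P,C')<(1-\frac\theta k)\Delta(P,C)$. A rule is $(\alpha,\theta)$-valid if, for every $\beta$-average instance and every $C$ with $\Delta(P,C)>\alpha\,OPT$, its list contains a good proposal with probability at least $1/2$.*

In these terms, the analysis of FLS gives a $(100,\frac1{100})$-valid rule with search space $O(k^2/\beta)$.

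The model covers rules that test proposals one by one and are told only whether each is good. Until its first success, such a rule follows the list that it would produce if all answers were negative. The model does not cover rules that learn from numerical costs, or from restarting at a worse solution as FLS does after a mutation. Validity is required for every $C$, and not just for the solutions reached from a particular seeding.

**Theorem 1.** *Let $k\ge3$, $\alpha\ge28$ and $0<\theta\le\min\{\frac1{100},\frac1{\sqrt\alpha}\}$. Suppose that $\beta\le k/(k+1)$ or $m>\alpha+1$. Then the smallest search space of an $(\alpha,\theta)$-valid rank-based single-swap rule is $\Theta(\Phi)$, with absolute constants, where*
$$\Phi=k+k^2\min\Big\{\ln\frac1\beta,\ 1+\frac{\ln(1/\beta)}{\ln\alpha}\Big\}.$$

Section 3 proves the lower bound and Section 4 proves the upper bound.

## 3 The Lower Bound

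The general idea is to hide three independent choices in the scale of the distances: which cluster should be split, where it should be split, and which two clusters should be merged. The rankings reveal none of these choices, and a proposal is good only if it gets all three right.

**Theorem 2.** *Let $k\ge3$, $\alpha\ge2$ and $\theta\in(0,1)$. A rank-based rule that is $(\alpha,\theta)$-valid on the real line has search space $\Omega(\Phi)$ in each of the following cases:*

1. *$\beta\le k/(k+1)$;*
2. *$m>\alpha+1$ and the rule is a single-swap rule.*

### 3.1 Construction

Assume $\beta\le k/(k+1)$, that is, $s\ge1$. Set
$$\lambda=\lceil18\alpha\rceil+10,\quad \sigma=\frac9{\lambda-9},\quad b=\Big\lfloor\frac k3\Big\rfloor,\quad a=\min\{b,\lfloor s\rfloor\},\quad L=\max\Big\{1,\Big\lfloor\log_\lambda\frac1\beta\Big\rfloor\Big\}.$$
Note that $2\sigma<1/\alpha$. A *site* is a group of points sharing a location. The sites form three kinds of gadgets.

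- There are $a$ *ladders*, each with sites $0,1,\dots,L$. Site $\ell\ge1$ has $w_\ell=m\lambda^{L-\ell}$ points, and site 0 has $2w_1-m$ points.
- There are $b$ *twins*, each with two sites of $m$ points.
- There are $k-a-2b$ *singletons*, each with one site of $m$ points.

If $L=1$, this uses $(k+a)m\le n$ points. If $L\ge2$, a ladder has at most $4m\lambda^{L-1}\le m/\beta$ points, so the total is at most $km/\beta=n$. We add all remaining points to site 0 of the first ladder.

The current solution $C$ takes one point from site 0 of each ladder, from both sites of each twin, and from each singleton. Thus $|C|=k$.

For every ladder $g$, level $i\in\{1,\dots,L\}$ and twin $h$, we define an instance $I(g,i,h)$ on these labelled points. Let $w=w_i$, and let $\zeta\in(0,1]$ be a small number chosen later. The first site of each gadget has offset 0. The other offsets are as follows.

- In ladder $g$, site $\ell$ has offset $x_\ell=\zeta3^{\ell-i}$ if $1\le\ell<i$, and $x_\ell=3^{\ell-i}$ if $\ell\ge i$.
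- In every other ladder, site $\ell\ge1$ has offset $\zeta3^\ell$.
- The second site has offset $\sqrt{\sigma w/m}$ in twin $h$, and $\sqrt{2w/m}$ in every other twin.

All offsets are at most $B=3^L+\sqrt{2w_1}$. Number the gadgets $t=1,2,\dots$, and place each site of gadget $t$ at $3^tB$ plus its offset. Different gadgets are at distance at least $5B$.

### 3.2 Analysis

We first check that a rule cannot tell the instances apart.

**Lemma 1.** *The instances $I(g,i,h)$ are $\beta$-average and have identical rankings.*

*Proof.* Take an optimal center set and assign each site as a whole to a nearest center. There are $k+aL>k$ distinct locations, so no center is unused. Hence every cluster contains a site, and so has at least $m$ points.

A point of gadget $t$ ranks its own gadget first. Earlier gadgets lie within distance $(3^t-2)B$, and later gadgets are at distance at least $(2\cdot3^t-1)B$. So it next ranks the earlier sites from right to left, and then the later sites from left to right. Inside a ladder, each offset is at least three times the previous one. Thus site $\ell$ ranks its ladder in the order $\ell,\ell-1,\dots,0,\ell+1,\dots,L$. Ties occur only within a site. None of these orders depends on $(g,i,h)$. □

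Next we compute costs in the limit $\zeta=0$.

**Lemma 2.** *In $I(g,i,h)$ with $\zeta=0$, some swap gives cost less than $\Delta(P,C)/\alpha$. Moreover, every proposal $C'$ with $\Delta(P,C')<\Delta(P,C)$ has the following properties:*

- *$g$ is the only ladder with two centers;*
- *$i$ is the largest index of a site of ladder $g$ that contains a center;*
- *$h$ is the only twin with one center.*

*Proof.* Only ladder $g$ has positive cost under $C$. Hence $\Delta(P,C)=w+T$, where
$$T=\sum_{\ell>i}w_\ell x_\ell^2\le w\sum_{t\ge1}(9/\lambda)^t=\sigma w.$$
Moving one center from twin $h$ to site $i$ of ladder $g$ gives cost at most $\sigma w+T\le2\sigma w<w/\alpha$.

Now let $\Delta(P,C')<w+T$, which is less than $2w$. Every gadget contains a center, since $25B^2>2w$. Therefore every point is served inside its own gadget. Every twin other than $h$ has centers at both sites, since otherwise it pays $2w$. These requirements use $k-1$ centers, so at most one is left.

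Suppose that ladder $g$ has only one center, at offset $x$. Then $x=0$ or $x\ge1$. If the ladder has $W$ points, it pays
$$w+T+x\Big(Wx-2\sum_{\ell\ge i}w_\ell x_\ell\Big).$$
We claim that $W\ge2\sum_{\ell\ge i}w_\ell x_\ell$. For $L=1$, the right side is $2m\le W$. For $L\ge2$, site 0 has at least $1.5w_1$ points, so $W\ge2.5w$, while the right side is at most $2w/(1-3/\lambda)<2.5w$. Thus the ladder pays at least $w+T$, a contradiction.

So the remaining center lies in ladder $g$. Twin $h$ then has one center and pays $\sigma w\ge T$, and ladder $g$ must pay less than $w$. Sites 0 and $i$ each have at least $w$ points, and distinct offsets in this ladder differ by at least 1. The two centers must therefore have offsets 0 and 1. One lies in site $i$, and the other in a site of smaller index. □

*Proof of Theorem 2.* Consider case 1. There are finitely many instances and proposals, and all costs are continuous in $\zeta$. By Lemma 2, we can choose $\zeta>0$ so that in every instance $\Delta(P,C)>\alpha\,OPT$ and every good proposal has the three listed properties. These properties determine $(g,i,h)$. So each proposal is good in at most one of the $abL$ instances.

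By Lemma 1, the list has the same distribution in all instances. Hence
$$\mathbb E[\text{length of the list}]\ge\sum_{g,i,h}\Pr[\text{the list has a good proposal for }I(g,i,h)]\ge\frac{abL}2.$$
We have $b\ge k/5$, so this is $\Omega(k)$. If $\beta\ge1/2$, then $1\le s\le k$, and $a\ge s/5\ge\frac k5\ln\frac1\beta$. If $\beta<1/2$, then $a=b$ and $L\ge\frac13(1+\log_\lambda\frac1\beta)$, where $\ln\lambda=O(\ln\alpha)$. In both cases $abL=\Omega(\Phi)$.

For case 2 we may now assume $s<1$. Then $k^2\ln\frac1\beta\le ks<k$, so it suffices to prove $\Omega(k)$. Use $k$ gadgets based at the positions $3^t$. Each has $m-1$ points at offset 0 and one further point, and these further points form $C$. Put the $n-km$ leftover points at offset 0 of the first gadget. In instance $g$, the further point has offset 1 in gadget $g$ and offset $\zeta$ in the other gadgets. As before, the rankings do not depend on $g$.

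For small $\zeta$, clustering by gadgets costs less than 1, while any cluster meeting two gadgets costs at least $25/2$. So the instances are $\beta$-average, and $\Delta(P,C)\ge m-1>\alpha\,OPT$. A swap that inserts a point outside gadget $g$ does not lower the cost of that gadget, and the cost of the other gadgets tends to 0 with $\zeta$. Thus each swap is good in at most one instance, and the search space is at least $k/2$. □

## 4 The Matching Algorithm

For $q\in P$, let $c(q)$ be the first center in the ranking of $q$. Let $P_c=\{q:c(q)=c\}$ and $n_c=|P_c|$. Order $P_c$ from farthest to nearest according to the ranking of $c$, and let $j(q)$ be the position of $q$ in this order. Define
$$u(q)=\frac1{\max\{m,j(q)\}},\qquad U=\sum_{q\in P}u(q),\qquad e_c=\Big(1-\frac{n_c}m\Big)^+,\qquad D=\sum_{c\in C}e_c.$$

The general idea is as follows. Sampling by the weights $u$ reduces the number of inserted points to $O(k+k\log\frac1\beta)$. When $\beta$ is close to 1, we must also avoid pairing each of them with every center. A cluster with fewer than $m$ points indicates a center that may be cheap to remove, and $D$ measures the supply of such centers. If $D$ is large, we draw the removed center from this supply. If $D$ is small, the clusters exceed size $m$ by little in total, and only their far ends need to be paired with every center.

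---

**Algorithm 1** Rank-Swap

**Input:** The rankings, a center set $C$, parameters $m$ and $\delta\in(0,1)$
**Output:** A list of swap pairs

1. Let $X=\{q\in P: j(q)\le(n_{c(q)}-m)/\delta\}$.
2. Repeat the following $\lceil U/\delta\rceil$ times independently.
   - Sample $q$ with probability $u(q)/U$, and add the pair $(c(q),q)$.
   - If $D>s/\delta$, sample $c$ with probability $e_c/D$, and add $(c,q)$.
   - If $D\le s/\delta$ and $q\in X$, add $(c,q)$ for all $c\in C$.
3. Return the list.

---

**Theorem 3.** *Suppose that $\mu=1-\theta-\frac6\alpha-\frac4{\sqrt\alpha}>0$. Then Algorithm 1 with $\delta=\mu^2/9$ is $(\alpha,\theta)$-valid in every dimension. Its search space is $O(k+k^2\ln\frac1\beta)$, with a constant that depends only on $\mu$.*

For $\alpha=28$ and $\theta=\frac1{100}$, we have $\mu>\frac1{51}$. Any $\alpha>(2+\sqrt{10})^2$ is allowed if $\theta$ is small enough, which matches the ratio that Beretta et al. obtain with distance values.

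### 4.1 Analysis

Fix an optimal clustering $P_1^*,\dots,P_k^*$ as in Assumption 1, with centroids $c_h^*$ and costs $OPT_h$. Write $\Delta=\Delta(P,C)$, and assume $\Delta>\alpha\,OPT$. For $q\in P_h^*$, let $\omega_q=1/|P_h^*|\le1/m$. Define
$$f_{hc}=\frac{|P_h^*\cap P_c|}{|P_h^*|},\qquad F_c=\sum_hf_{hc}=\sum_{q\in P_c}\omega_q\le\frac{n_c}m.$$
Since $\sum_cF_c=k$, we can set $G=\sum_c(1-F_c)^+=\sum_c(F_c-1)^+$.

For the analysis, we give each point $q$ a distribution $\pi_q$ over the center to be removed when $q$ is inserted. We first choose numbers $x_q\in[0,1]$.

- If $F_c\le1$, set $x_q=1$ for all $q\in P_c$.
- If $F_c>1$, fix an index $h$ that maximizes $f_{hc}$, and call it *dominant* for $c$. Raise the values $x_q$ on $P_c$ from 0 to 1 one at a time, starting with the points of the dominant cluster, and stop as soon as $\sum_{q\in P_c}x_q\omega_q=(2-F_c)^+$.

With probability $x_q$, the distribution $\pi_q$ chooses $c(q)$. Otherwise it chooses $c$ with probability $\nu(c)=(1-F_c)^+/G$. If $G=0$, then all $x_q$ equal 1 and $\nu$ is not needed.

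The next lemma says that a center serving most of an optimal cluster is rarely removed for a point outside that cluster.

**Lemma 3.** *For all $h$ and $c$, we have $\sum_{q\notin P_h^*}\omega_q\pi_q(c)\le2(1-f_{hc})$.*

*Proof.* First,
$$\sum_q(1-x_q)\omega_q=\sum_{c:F_c>1}\big(F_c-(2-F_c)^+\big)\le2G.$$
If $F_c\le1$, the sum in the lemma is therefore at most $(F_c-f_{hc})+2(1-F_c)$. This is at most $2(1-f_{hc})$ because $f_{hc}\le F_c$.

If $F_c>1$, then $\nu(c)=0$. For dominant $h$, the sum equals $((2-F_c)^+-f_{hc})^+\le1-f_{hc}$. For any other $h$, we have $f_{hc}\le\min\{1,F_c/2\}$, and the sum is at most $(2-F_c)^+\le2(1-f_{hc})$. □

Let $r(p)=d(p,C\setminus\{c(p)\})-d(p,C)\ge0$. For $q\in P_h^*$, the reassignment cost of the pair $(c,q)$ is $\Gamma(c,q)=\sum_{p\in P_c\setminus P_h^*}r(p)$. We bound it by sending $p$ to the center of another point in its optimal cluster, as in [Arya *et al.*, 2004]. The centroid calculation follows [Kanungo *et al.*, 2004].

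**Lemma 4.** *$\sum_{q,c}\omega_q\pi_q(c)\Gamma(c,q)\le4\,OPT+4\sqrt{OPT\cdot\Delta}$.*

*Proof.* By Lemma 3, the left side is at most $2\sum_h\sum_{p\in P_h^*}(1-f_{h,c(p)})r(p)$. For $p\in P_h^*$, we have
$$(1-f_{h,c(p)})\,r(p)\le\frac1{|P_h^*|}\sum_{p'\in P_h^*}\big(d(p,c(p'))-d(p,C)\big),$$
because the terms with $c(p')=c(p)$ vanish and the others are at least $r(p)$. Now sum over $p\in P_h^*$, and use the identity $\Delta(P_h^*,\{z\})=OPT_h+|P_h^*|\,d(c_h^*,z)$ and the triangle inequality:
$$\begin{aligned}\sum_{p\in P_h^*}(1-f_{h,c(p)})\,r(p)&\le OPT_h+\sum_{p'\in P_h^*}\big(d(c_h^*,c(p'))-d(p',C)\big)\\&\le2\,OPT_h+2\sum_{p'\in P_h^*}\sqrt{d(p',c_h^*)\,d(p',C)}.\end{aligned}$$
Summing over $h$ and applying the Cauchy–Schwarz inequality proves the lemma. □

Let $\gamma(q)$ be the probability that $(c,q)$ is good when $c$ is drawn from $\pi_q$. Let $y(q)=\min\{d(q,C),\Delta/m\}$. We show that good pairs carry a constant fraction of the cost, even after this truncation.

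**Lemma 5.** *For every $t>0$, we have $(1+\frac1t)\sum_q\gamma(q)y(q)\ge(\mu-\frac{2t}\alpha)\Delta$.*

*Proof.* For $q\in P_h^*$, define
$$v(q)=\omega_q\Delta(P_h^*,\{q\}),\qquad g(q)=\omega_q\Delta(P_h^*,C)-v(q).$$
The centroid identity gives $\sum_qv(q)=2\,OPT$, so $\sum_qg(q)=\Delta-2\,OPT$.

We have $g(q)\le\Delta/m$. Averaging the inequality $d(p,C)\le(1+t)d(p,q)+(1+\frac1t)d(q,C)$ over $p\in P_h^*$ also gives $g(q)\le(1+\frac1t)d(q,C)+t\,v(q)$. Together these yield
$$g(q)\le\Big(1+\frac1t\Big)y(q)+t\,v(q).\tag{1}$$

After the swap $(c,q)$, we can assign $P_h^*$ to $q$ and all other points to $C\setminus\{c\}$. So the swap lowers the cost by at least $g(q)/\omega_q-\Gamma(c,q)$. Put
$$V(c,q)=g(q)-\omega_q\Big(\Gamma(c,q)+\frac{\theta\Delta}k\Big).$$
Then $V(c,q)\le g(q)$ always, and $V(c,q)\le0$ if the pair is not good. By (1),
$$\sum_{q,c}\pi_q(c)V(c,q)\le\Big(1+\frac1t\Big)\sum_q\gamma(q)y(q)+2t\,OPT.$$
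On the other hand, $\sum_q\omega_q=k$, so Lemma 4 gives
$$\sum_{q,c}\pi_q(c)V(c,q)\ge(1-\theta)\Delta-6\,OPT-4\sqrt{OPT\cdot\Delta}\ge\mu\Delta.$$
The lemma follows from $OPT<\Delta/\alpha$. □

The distributions $\pi_q$ depend on the optimal clustering. We now show that Algorithm 1 imitates them with little loss. Let $\rho(q)$ be the probability that one repetition adds a good pair, given that it samples $q$.

**Lemma 6.** *$\sum_q\rho(q)y(q)\ge\sum_q\gamma(q)y(q)-2\delta\Delta$.*

*Proof.* Let $H_q$ be the set of centers $c$ for which $(c,q)$ is good. If $c(q)\in H_q$, then $\rho(q)=1\ge\gamma(q)$. Otherwise $\gamma(q)=(1-x_q)\nu(H_q)$.

Suppose first that $D>s/\delta$. For each $c$,
$$0\le(1-F_c)^+-e_c\le\frac{n_c}m-F_c,$$
and the right sides sum to $s$. Hence $G\ge D$, and
$$\nu(H_q)\le\frac{\sum_{c\in H_q}e_c+s}D\le\rho(q)+\delta.$$
So $\gamma(q)\le\rho(q)+\delta$ for every $q$, and the claim follows from $\sum_qy(q)\le\Delta$.

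Now suppose that $D\le s/\delta$. If $q\in X$, all centers are tried, so $\rho(q)\ge\gamma(q)$. If $q\notin X$, we have $\gamma(q)\le\rho(q)+(1-x_q)$. It remains to bound $\sum_{q\notin X}(1-x_q)y(q)$.

Only clusters with $F_c>1$ contribute to this sum, and they have $n_c>m$. In such a cluster,
$$\sum_{q\in P_c}x_q\ge m\sum_{q\in P_c}x_q\omega_q\ge m(2-F_c)\ge2m-n_c,$$
so $\sum_{q\in P_c}(1-x_q)\le2(n_c-m)$. Each $q\in P_c\setminus X$ satisfies
$$y(q)\le d(q,C)\le\frac{\Delta(P_c,C)}{j(q)}\le\frac{\delta\,\Delta(P_c,C)}{n_c-m}.$$
The cluster therefore contributes at most $2\delta\,\Delta(P_c,C)$. Summing over $c$ finishes the proof. □

*Proof of Theorem 3.* The condition $\mu>0$ implies $\alpha>26$, and clearly $\mu<1$. Lemma 5 with $t=\mu$ thus gives $\sum_q\gamma(q)y(q)\ge\mu^2\Delta/3=3\delta\Delta$. By Lemma 6, $\sum_q\rho(q)y(q)\ge\delta\Delta$.

Since $d(q,C)\le\Delta/j(q)$, we have $y(q)\le u(q)\Delta$. Hence $\sum_q\rho(q)u(q)\ge\delta$. Each repetition succeeds with probability at least $\delta/U$, so the list contains a good pair with probability at least $1-1/e$.

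We now count the pairs. Let $\varphi(x)=x$ for $x\le1$ and $\varphi(x)=1+\ln x$ for $x\ge1$. This function is concave, so
$$U\le\sum_c\varphi(n_c/m)\le k\Big(1+\ln\frac1\beta\Big).$$
Some cluster has at least $m$ points, so $U\ge1$ and there are at most $2U/\delta$ repetitions. If $D>s/\delta$, each repetition adds two pairs, and we are done.

Otherwise, the expected number of pairs is at most $(2U+2k\,u(X))/\delta$, where $u(X)=\sum_{q\in X}u(q)$. If $\beta\le1/2$, then $u(X)\le U\le3k\ln\frac1\beta$. If $\beta\ge1/2$, then $s\le2k\ln\frac1\beta$. Using $\sum_c(n_c/m-1)^+=D+s$, we get
$$u(X)\le\frac{|X|}m\le\frac{D+s}\delta\le\frac{2s}{\delta^2}\le\frac{4k}{\delta^2}\ln\frac1\beta.$$
In both cases the search space is $O(k+k^2\ln\frac1\beta)$. □

To obtain an approximation algorithm, take $\alpha=28$ and $\theta=\frac1{100}$, and in each round perform a good swap from the list if there is one. A round multiplies the expectation of $(\Delta-28\,OPT)^+$ by at most $1-\frac1{200k}$. From a start of expected ratio $\alpha_0$, we thus reach expected ratio $28+\epsilon$ on $\beta$-average instances after $O(k\log\frac{\alpha_0}\epsilon)$ rounds.

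### 4.2 Large Approximation Ratios

For large $\alpha$, fewer scales need to be sampled. Let $T_{c,j}=\{q\in P_c:j(q)\le j\}$.

**Lemma 7.** *For $\alpha\ge10^4$, there is an $(\alpha,\frac1{\sqrt\alpha})$-valid rank-based single-swap rule with search space $O\big(k^2(1+\frac{\ln(1/\beta)}{\ln\alpha})\big)$.*

*Proof.* Let $\kappa=9/\sqrt\alpha\le0.09$ and $M=\lfloor1/(4\kappa)\rfloor\ge2$. For each nonempty cluster $P_c$, take the sets $T_{c,mM^\ell}$ for $\ell=0$ and for every $\ell\ge1$ with $mM^\ell\le n_c$. Draw two independent uniform points from each set, and pair them with all centers. By concavity, the number of sets is at most
$$\sum_c\big(1+\log_M(1+n_c/m)\big)\le k\big(1+\log_M(1+1/\beta)\big).$$
Since $\ln M=\Omega(\ln\alpha)$, the search space is as claimed.

Let $Z=\{q:\gamma(q)>0\}$. It suffices to draw a point of $Z$. Lemma 5 with $\theta=1/\sqrt\alpha$ and $t=\sqrt\alpha$ gives
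$$\sum_{q\in Z}y(q)\ge\frac{1-7\theta-6\theta^2}{1+\theta}\,\Delta\ge(1-\kappa)\Delta.$$
In particular, $\Delta(P\setminus Z,C)\le\kappa\Delta$.

For $1\le j\le n_c$, let $a_{c,j}\ge0$ be the cost of the $j$-th farthest point of $P_c$ minus the cost of the next one, where the latter is 0 if $j=n_c$. Then $d(q,C)=\sum_{j\ge j(q)}a_{c(q),j}$, and so
$$\sum_{c,j}j\,a_{c,j}=\Delta,\qquad\sum_{c,j}|T_{c,j}\setminus Z|\,a_{c,j}\le\kappa\Delta.$$

Suppose that the terms with $j\ge m$ contribute at least $\Delta/2$ to the first sum. Then some $c$ and some $j$ with $m\le j\le n_c$ satisfy $|T_{c,j}\setminus Z|\le2\kappa j$. Choose $\ell$ with $mM^\ell\le j<mM^{\ell+1}$. At most a fraction $2\kappa M\le1/2$ of $T_{c,mM^\ell}$ lies outside $Z$, so the rule succeeds with probability at least $3/4$.

Otherwise, the points with $j(q)>m$ cost less than $\Delta/2$ in total. Since $y(q)\le\Delta/m$, at least $(\frac12-\kappa)m\ge0.41m$ points of $Z$ lie in the sets $T_{c,m}$. Each of these sets has at most $m$ points, so all draws miss $Z$ with probability at most $e^{-0.82}<1/2$. □

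*Proof of Theorem 1.* The lower bound is Theorem 2. For the upper bound, note that a valid rule remains valid when $\alpha$ increases or $\theta$ decreases. If $\alpha<10^4$, then $\Phi=\Theta(k+k^2\ln\frac1\beta)$, and we use Theorem 3 with parameters $(28,\frac1{100})$. If $\alpha\ge10^4$, we use this rule or the rule of Lemma 7, whichever has the smaller search space. □

## 5 Clusters of Equal Size

When $\beta=1$ and $m>\alpha+1$, single swaps still need search space $\Omega(k)$. We show that for a large enough constant ratio, one unrestricted proposal suffices.

**Theorem 4.** *On instances with $\beta=1$, a randomized polynomial-time algorithm that sees only the rankings finds $Q\subseteq P$ with $|Q|=k$ and $\mathbb E[\Delta(P,Q)]\le1350\,OPT$.*

By Markov's inequality, proposing $Q$ alone is $(2800,\frac1{100})$-valid. In contrast, the example of Pulyassary and Swamy has $k=3$ and $\beta=3/4$, and there no bounded ratio can be obtained from rankings alone.

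The idea is to round the fractional solution that opens $1/m$ of every point, in the spirit of [Charikar and Li, 2012]. We cannot compare the radii of two balls, so we compare ranks instead. A related use of ranks appears in [Kalayci *et al.*, 2024].

Let $N_j(p)$ be the first $j$ points in the ranking of $p$. Let $R_j(p)$ be the unsquared distance from $p$ to the last of them, and let $R_0(p)=0$. For $S\subseteq P$, let $\tau(S)$ be the largest position that a point of $S$ has in the ranking of a point of $S$.

**Lemma 8.** *Let $S=N_j(p)$ and $R=R_j(p)$. Then $R_{\tau(S)}(p)\le3R$. Every set $S'$ that meets $S$ and has $\tau(S')\le\tau(S)$ lies within distance $5R$ of $p$.*

*Proof.* Some $x\in S$ ranks a point of $S$ in position $\tau(S)$. So at least $\tau(S)$ points lie within $2R$ of $x$, and hence within $3R$ of $p$. Let $z\in S\cap S'$. The same points lie within $4R$ of $z$. Thus $S'\subseteq N_{\tau(S)}(z)$ lies within $4R$ of $z$, and within $5R$ of $p$. □

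*Proof of Theorem 4.* We build two laminar families, that is, families in which any two sets are nested or disjoint.

For the first, scan the sets $N_m(p)$ in nondecreasing order of $\tau$, and keep a set if it is disjoint from all sets kept so far. The first family consists of $P$ and the kept sets. By Lemma 8, every $p$ has a kept set lying entirely within distance $5R_m(p)$.

For the second, call $S=N_j(p)$ *isolated* if $2m/3<j\le m$ and $\tau(S)\le m$. Two isolated sets $S,S'$ that share a point $z$ both lie in $N_m(z)$, so $|S\setminus S'|<m/3$. If $S$ meets two isolated sets, they therefore have a common point in $S$. Hence meeting is an equivalence relation on isolated sets.

For isolated $S$, let $A(S)$ be the union of the isolated sets $S'$ that meet $S$ and have $\tau(S')\le\tau(S)$. These unions are nested within an equivalence class and disjoint across classes. They form the second family.

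The incidence matrix of a union of two laminar families is totally unimodular [Schrijver, 2003]. So the following polytope is integral:
$$\Big\{z\in[0,1]^P:\ \Big\lfloor\frac{|A|}m\Big\rfloor\le\sum_{q\in A}z_q\le\Big\lceil\frac{|A|}m\Big\rceil\ \text{ for all }A\text{ in either family}\Big\}.$$
It has polynomially many constraints and contains the vector with all entries $1/m$. Write this vector as a convex combination of vertices, and sample $Q$ accordingly. Then $|Q|=n/m=k$, and $Q$ misses a set $A$ of either family with probability $(1-|A|/m)^+$. In particular, $Q$ meets every kept set, so it always has a point within $5R_m(p)$ of $p$.

We claim that for every $p$ and $0\le j\le m$,
$$\Pr\big[d(p,Q)>225\,R_j(p)^2\big]\le3\Big(1-\frac jm\Big).\tag{2}$$
This is trivial for $j\le2m/3$. For larger $j$, let $S=N_j(p)$. If $S$ is not isolated, then $\tau(S)>m$ and Lemma 8 gives $R_m(p)\le3R_j(p)$, so the probability is 0. If $S$ is isolated, then $A(S)$ has at least $j$ points and lies within $5R_j(p)$ of $p$, so the probability is at most $1-j/m$.

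Integrating (2) gives
$$\mathbb E[d(p,Q)]\le675\sum_{j=1}^m\big(R_j(p)^2-R_{j-1}(p)^2\big)\Big(1-\frac{j-1}m\Big)=\frac{675}m\sum_{j=1}^mR_j(p)^2.$$
If $p\in P_h^*$, the last sum is at most $\Delta(P_h^*,\{p\})$, because $|P_h^*|=m$. Summing over $p$ gives $\mathbb E[\Delta(P,Q)]\le675\cdot2\,OPT$. □

## 6 Conclusion

In this paper, we determine the order of the smallest search space of rank-based local search for $k$-means. For $k\ge3$, $\beta\le k/(k+1)$ and constant ratio at least 28, it is $\Theta(k^2\log\frac1\beta)$. Within this class of rules, the quadratic dependence on $k$ in FLS is necessary for fixed $\beta<1$, while the dependence on $1/\beta$ can be made logarithmic. The constants in our search space bounds are large, and we have not tested the rules experimentally. The search space for ratios below $(2+\sqrt{10})^2$ remains open, as does the power of restarting from a worse solution.

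## References

[Anand *et al.*, 2026] Aditya Anand, Moses Charikar, Vincent Cohen-Addad, Ruiquan Gao, Fabrizio Grandoni, Euiwoong Lee, Amatya Sharma, and Ernest van Wijland. Spectral dual fitting for k-means. *arXiv:2607.14654*, 2026.

[Arthur and Vassilvitskii, 2007] David Arthur and Sergei Vassilvitskii. k-means++: The advantages of careful seeding. In *SODA*, 2007.

[Arya *et al.*, 2004] Vijay Arya, Naveen Garg, Rohit Khandekar, Adam Meyerson, Kamesh Munagala, and Vinayaka Pandit. Local search heuristics for k-median and facility location problems. *SIAM Journal on Computing*, 33:544–562, 2004.

[Beretta *et al.*, 2023] Lorenzo Beretta, Vincent Cohen-Addad, Silvio Lattanzi, and Nikos Parotsidis. Multi-swap k-means++. In *NeurIPS*, 2023. arXiv:2309.16384.

[Burkhardt *et al.*, 2024] Jakob Burkhardt, Ioannis Caragiannis, Karl Fehrs, Matteo Russo, Chris Schwiegelshohn, and Sudarshan Shyam. Low-distortion clustering with ordinal and limited cardinal information. In *AAAI*, 2024. arXiv:2402.04035.

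[Caragiannis *et al.*, 2022] Ioannis Caragiannis, Nisarg Shah, and Alexandros A. Voudouris. The metric distortion of multiwinner voting. *Artificial Intelligence*, 313, 2022.

[Charikar and Li, 2012] Moses Charikar and Shi Li. A dependent LP-rounding approach for the k-median problem. In *ICALP*, 2012.

[Huang *et al.*, 2022] Junyu Huang, Qilong Feng, Ziyun Huang, Jinhui Xu, and Jianxin Wang. FLS: A new local search algorithm for k-means with smaller search space. In *IJCAI*, 2022.

[Jiang *et al.*, 2025] Shaofeng H.-C. Jiang, Yaonan Jin, Jianing Lou, and Pinyan Lu. Local search for clustering in almost-linear time. *arXiv:2504.03513*, 2025.

[Kalayci *et al.*, 2024] Yusuf Kalayci, David Kempe, and Vikram Kher. Proportional representation in metric spaces and low-distortion committee selection. In *AAAI*, 2024.

[Kanungo *et al.*, 2004] Tapas Kanungo, David M. Mount, Nathan S. Netanyahu, Christine D. Piatko, Ruth Silverman, and Angela Y. Wu. A local search approximation algorithm for k-means clustering. *Computational Geometry*, 28:89–112, 2004.

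[Lattanzi and Sohler, 2019] Silvio Lattanzi and Christian Sohler. A better k-means++ algorithm via local search. In *ICML*, 2019.

[Lloyd, 1982] Stuart Lloyd. Least squares quantization in PCM. *IEEE Transactions on Information Theory*, 28:129–137, 1982.

[Meyerson *et al.*, 2004] Adam Meyerson, Liadan O'Callaghan, and Serge Plotkin. A k-median algorithm with running time independent of data size. *Machine Learning*, 56:61–87, 2004.

[Pulyassary and Swamy, 2025] Haripriya Pulyassary and Chaitanya Swamy. Constant-factor distortion mechanisms for k-committee election. In *AAAI*, 2025. arXiv:2501.19148.

[Schrijver, 2003] Alexander Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*, Chapter 41. Springer, 2003.
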